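\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Convex Stochastic Optimization with Dominated Curvature:\\
Near-Optimal Sample and Finite-Sum Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $F(w)=\E f(w;\xi)$ when every realization is convex and $L$-smooth, $F$ is $\mu$-strongly convex, and the gradient variance is bounded by $\sigma_*^2$ only at the solution. Inexact SARAH and related methods then draw at least $\kappa=L/\mu$ samples. Let $\tau\le\kappa$ be such that $\tau F-f(\cdot;\xi)$ is convex for every $\xi$. We prove a Chernoff-type inequality for such random convex functions that involves neither the dimension nor any regularity of the Hessians. It has three consequences. First, if samples may be reused, an initial objective gap $\Delta$ is reduced to $\epsilon$ in expectation with $\Ocal(\tau\log^4(2\kappa)\log(\Delta/\epsilon)+\sigma_*^2/(\mu\epsilon))$ samples. Second, a one-loop method adapts to the shape of $F$. For Gaussian noise independent of the curvature, and after a burn-in of $\tau$ times a polylogarithm, it matches a local lower bound for each individual $F$ up to a polylogarithmic factor in the sample size. Third, a finite sum with $n$ terms is minimized with $\kappa^{o(1)}(n+\sqrt{\tau\kappa})\log(1/\epsilon)$ component gradients, and $\Omega(n+\sqrt{\tau\kappa})$ are necessary when $\tau$ divides $n$ and $\kappa\ge65\tau$.
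\end{abstract}

\section{Introduction}

The subject of this paper is the expectation problem
\begin{equation}\label{eq:exp}
\min_{w\in\R^d}\ \big\{F(w)=\E[f(w;\xi)]\big\}
\end{equation}
and its finite-sum special case
\begin{equation}\label{eq:fs}
\min_{w\in\R^d}\ \Big\{F(w)=\frac1n\sum_{i=1}^n f_i(w)\Big\}.
\end{equation}
Every realization is convex and $L$-smooth. About the noise we assume only that the covariance $\Sigma$ of $\nabla f(w_*;\xi)$ at a minimizer $w_*$ has trace at most $\sigma_*^2$. When $F$ is $\mu$-strongly convex we write $\kappa=L/\mu$.

Variance reduction was first developed for \eqref{eq:fs} \cite{svrg,sarah}. Nguyen, Scheinberg and Tak\'a\v{c} \cite{isarah} carried SARAH over to \eqref{eq:exp} by using a mini-batch in place of the exact gradient, as SCSG \cite{scsg} had done for SVRG. The resulting sample sizes consist of a noise term and a term $\kappa$. For \eqref{eq:fs}, the optimal number of gradients is $n+\sqrt{n\kappa}$ up to logarithms \cite{katyusha,ws}. Neither $\kappa$ nor $\sqrt{n\kappa}$ can be improved in the worst case, because a rare sample may carry curvature that the other samples lack.

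For least squares, this rarity is measured by leverage scores, which can be far smaller than $\kappa$ and $n$. The statistical rate sets in once the sample size exceeds the largest leverage by a logarithmic factor \cite{hkz}, and \eqref{eq:fs} can be solved with about $n+\sqrt{d\kappa}$ row operations \cite{leverage}. Both results apply the matrix Chernoff bound \cite{tropp} to one fixed Hessian. Their extensions require the Hessian to stay comparable to a fixed matrix, either everywhere \cite{leverage} or near the solution \cite{ob}. Agarwal et al.\ \cite{leverage} leave more general losses as an open direction.

We show that no such comparison is needed. The relevant parameter is a number $\tau\ge1$ such that
\begin{equation}\label{eq:dom}
\tau F-f(\cdot;\xi)\quad\text{is convex for every }\xi .
\end{equation}
For twice differentiable losses this says that $\nabla^2f(w;\xi)\preceq\tau\nabla^2F(w)$ at each $w$. The Hessians at different points may be unrelated. Condition \eqref{eq:dom} always holds with $\tau=\kappa$, and for \eqref{eq:fs} also with $\tau=n$. It is unaffected by random linear terms. For least squares with features $x$, the best $\tau$ is the largest value of $x^T(\E xx^T)^{-1}x$. For a non-quadratic example, let $f(w;\xi)=\int h(w;z)\,p_\xi(z)\,dP(z)$ be the risk of a random client whose data have density $p_\xi\le\tau$ with respect to the pooled distribution $P$. Then \eqref{eq:dom} holds for every convex loss $h$, in every dimension.

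Our main tool is Theorem~\ref{thm:chernoff}. It shows that about $\tau\delta^{-2}\log\kappa$ samples preserve any fixed tangent plane of the objective, up to a factor $1+\delta$ in curvature. From it we obtain the following results, which Table~\ref{tab} compares with earlier ones.
\begin{itemize}
\item \emph{Samples.} For strongly convex $F$, the term $\kappa$ in the sample size can be replaced by $\tau\log^4(2\kappa)$, and the noise term $\sigma_*^2/(\mu\epsilon)$ carries no logarithm (Theorem~\ref{thm:multi}). If $\sigma_*=0$, then $\Ocal(\tau\log(\kappa\Delta/\epsilon))$ samples suffice, where $\Delta$ is the initial gap. This is tight for $\tau\ge2$, $\kappa\ge16\tau^2$ and $\epsilon\le\Delta/256$ (Corollary~\ref{cor:interp} and Proposition~\ref{prop:samples}).
\item \emph{Adaptation.} A single loop bounds the error by the convex conjugate of $F$, evaluated at a multiple of the averaged noise (Theorem~\ref{thm:one}). For strongly convex $F$ and Gaussian noise independent of the curvature, the same quantity is a local lower bound, up to a polylogarithmic factor in the sample size (Proposition~\ref{prop:local}).
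\item \emph{Finite sums.} For strongly convex $F$, the term $\sqrt{n\kappa}$ can be replaced by $\sqrt{\tau\kappa}$ at the price of an overall factor $\kappa^{o(1)}$. Each halving of the squared gradient norm uses only $\kappa^{o(1)}$ full gradients (Theorem~\ref{thm:fs}). Proposition~\ref{prop:fs} gives the corresponding lower bound.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Strongly convex case, logarithms omitted. Samples are counted for \eqref{eq:exp} and component operations for \eqref{eq:fs}. The criterion is the objective gap, except for (*), where it is the squared gradient norm. $H$ is any positive definite matrix with $F(w)-F(w_*)\ge\frac12(w-w_*)^TH(w-w_*)$, for example $\mu I$.}\label{tab}
\begin{tabular}{|l|c|c|l|}
\hline
Method & Bound & Problem & Losses\\ \hline\hline
iSARAH \cite{isarah} & $\kappa+\sigma_*^2/\epsilon$ & \eqref{eq:exp} (*) & convex, smooth\\
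SCSG \cite{scsg} & $\kappa+\sigma_*^2/(\mu\epsilon)$ & \eqref{eq:exp} & convex, smooth\\
Accelerated SGD \cite{jain} & $\sqrt{\tau\kappa}+\tr(H^{-1}\Sigma)/\epsilon$ & \eqref{eq:exp} & well-specified least squares\\
\textbf{Corollary \ref{cor:one}} & $\tau+\tr(H^{-1}\Sigma)/\epsilon$ & \eqref{eq:exp} & convex, smooth, \eqref{eq:dom}\\ \hline\hline
SARAH \cite{sarah} & $n+\kappa$ & \eqref{eq:fs} (*) & convex, smooth\\
Katyusha \cite{katyusha} & $n+\sqrt{n\kappa}$ & \eqref{eq:fs} & convex, smooth\\
Leverage sampling \cite{leverage} & $n+\sqrt{d\kappa}$ & \eqref{eq:fs} & least squares\\
\textbf{Theorem \ref{thm:fs}} & $\kappa^{o(1)}(n+\sqrt{\tau\kappa})$ & \eqref{eq:fs} (*) & convex, smooth, \eqref{eq:dom}\\ \hline
\end{tabular}
\end{table}

Streaming methods that attain local statistical rates are given in \cite{frostig,root,jp}. Accelerated ones are given in \cite{jain} for least squares and in \cite{cdf} for linear prediction with a strongly convex scalar loss. All of them need a sample size polynomial in $\kappa$. They do not store samples, and they lose fewer logarithms than we do. The methods of \cite{jain,cdf} also need only a moment version of \eqref{eq:dom}. Our methods keep each batch for many gradient evaluations. For \eqref{eq:exp} we measure the objective gap rather than the gradient norm used in \cite{isarah}. This change is necessary: small gradients require a power of $\kappa$ even when $\tau=2$ (Proposition~\ref{prop:grad}).

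Several ingredients come from earlier work. Condition \eqref{eq:dom} is relative smoothness \cite{bbt}, with the unknown $F$ as the reference function. The proof of Theorem~\ref{thm:chernoff} couples a stack of sequences through SARAH-type gradient differences. The first sequence is the Bregman stochastic gradient method analyzed by Dragomir, Even and Hendrikx \cite{deh}, and inequality \eqref{eq:layer} is a relative of their cocoercivity lemma. Building a certificate one sample at a time recalls the golfing scheme \cite{gross} and Karger's packing argument for matroids \cite{karger}. Increasing proximal weights were used in \cite{sgd3}, and in \cite{proxboost} to turn distance bounds into objective bounds. Combining a full gradient with subsampled curvature is the idea of statistical preconditioning \cite{dane,spag}.

\section{The Algorithm}

The methods have an inner loop, SWEEP, and an outer loop that depends on the problem. The inner loop acts on a family $g(\cdot;\xi)$ with mean $G$, which will be $f$ plus a linear or quadratic term. We call the family \emph{$(L,\mu,\tau)$-regular} if each $g(\cdot;\xi)$ is convex and $L$-smooth, $G$ is $\mu$-strongly convex, and each $\tau G-g(\cdot;\xi)$ is convex. Given these constants and $\rho\in(0,\frac12]$, set
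\begin{equation}\label{eq:par}
\lambda_k=2^k\rho\mu,\qquad K=\Big\lceil\log_2\frac{L}{\lambda_0}\Big\rceil,\qquad \delta=\frac{\rho}{100K},\qquad
b_{\min}=2\Big\lceil\frac{8\tau}{\delta^2}\ln\frac{2^{K+2}}{\delta}\Big\rceil .
\end{equation}
Since $2^K\ge1/\rho$, we have $b_{\min}=\Ocal(\tau K^3/\rho^2)$.

\begin{algorithm}[h]
\caption{SWEEP$(g,y_0,\rho,\{b_k\})$, with even batch sizes $b_k\ge b_{\min}$}\label{alg:sweep}
\begin{algorithmic}
\FOR{$k=0,\dots,K-1$}
\STATE Let $\hat G$ be the average of $b_k$ fresh samples of $g$.
\STATE Let $\hat z$ denote the minimizer of $(1+3\delta)\hat G(u)+\frac{\lambda_k}{2}\|u-y_k\|^2$.
\STATE Run Katyusha on this finite sum from $y_k$ to get $y_{k+1}$ with $\E\|y_{k+1}-\hat z\|^2\le\frac18\|y_k-\hat z\|^2$.
\ENDFOR
\STATE \textbf{Output:} $y_K$.
\end{algorithmic}
\end{algorithm}

The expectation in Algorithm~\ref{alg:sweep} is over the randomness of the solver. For \eqref{eq:exp}, the outer loop repeats SWEEP with growing batches.

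\begin{algorithm}[h]
\caption{Multiple-loop method for \eqref{eq:exp}, given $\tilde w_0$ and $\Delta\ge F(\tilde w_0)-F(w_*)$}\label{alg:multi}
\begin{algorithmic}
\FOR{$s=1,2,\dots$}
\STATE Let $B_s=4400\cdot2^s\sigma_*^2/(\mu\Delta)$, and let $b_k$ be the least even integer $\ge\max\{b_{\min},2^{-k/2}B_s\}$.
\STATE $\tilde w_s=\text{SWEEP}(f,\tilde w_{s-1},\frac1{16},\{b_k\})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For \eqref{eq:fs}, a full gradient at an anchor $a$ removes the noise at $a$, as in SVRG and SARAH. SWEEP then turns a small gradient into a small objective gap. A recursive call on a better conditioned problem turns that gap back into a small gradient. Let
\begin{equation}\label{eq:mq}
m=\lceil\log_2(4\kappa)\rceil,\qquad q=\exp\sqrt{\ln(2\kappa)\ln m}=\kappa^{o(1)} .
\end{equation}
In Algorithm~\ref{alg:halve}, $G=\frac1n\sum_ig_i$, where $g_i$ is $f_i$ plus a common quadratic with Hessian $(\mu_G-\mu)I\succeq0$.

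\begin{algorithm}[h]
\caption{HALVE$(G,\mu_G,a)$ for \eqref{eq:fs}}\label{alg:halve}
\begin{algorithmic}
\STATE Compute $v=\nabla G(a)$. If $\mu_G\ge L$, return $a-v/(2\mu_G)$.
\STATE Form the $(2L,\mu_G,\tau)$-regular family $g(u;i)=g_i(u)-\ip{\nabla g_i(a)-v}{u}$, with $i$ uniform.
\STATE $y=\text{SWEEP}(g,a,\frac1{96q},\{b_{\min}\})$.
\STATE Let $G'=G+\frac{q\mu_G}{2}\|\cdot-y\|^2$ and $x=y$.
\STATE Repeat $m$ times: $x\leftarrow\text{HALVE}(G',(1+q)\mu_G,x)$.
\STATE \textbf{Output:} $x$.
\end{algorithmic}
\end{algorithm}

\textbf{Convergence criteria.} For \eqref{eq:exp} we count the independent draws of $\xi$ needed to reach $\E F(w)-F(w_*)\le\epsilon$. For \eqref{eq:fs} we count the component gradients needed to reach $\E\|\nabla F(w)\|^2\le\epsilon$. The constants in $\Ocal(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\ell=\log_2(2\kappa)$.

\section{Convergence Analysis}

\subsection{Basic Assumptions}

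\begin{ass}[Convex and $L$-smooth]\label{a:smooth}
Each $f(\cdot;\xi)$ is convex with an $L$-Lipschitz gradient, and $\E\nabla f(w;\xi)=\nabla F(w)$ for all $w$.
\end{ass}
\begin{ass}[$\mu$-strongly convex]\label{a:sc}
$F-\frac\mu2\|\cdot\|^2$ is convex, with $\mu>0$.
\end{ass}
\begin{ass}[Noise at the solution]\label{a:noise}
$F$ has a minimizer $w_*$ with $\E\|\nabla f(w_*;\xi)\|^2\le\sigma_*^2$.
\end{ass}
\begin{ass}[Dominated curvature]\label{a:dom}
Condition \eqref{eq:dom} holds on $\R^d$, with $\tau\ge1$.
\end{ass}

The first three assumptions are those of the strongly convex analysis in \cite{isarah}. They make $\kappa F-\frac L2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f(\cdot;\xi)$ convex. So under Assumption~\ref{a:sc} we always take $\tau\le\kappa$.

\subsection{Existing Results}

Write $D_h(u,x)=h(u)-h(x)-\ip{\nabla h(x)}{u-x}$. This is linear in $h$, and it is nonnegative when $h$ is convex. Expanding both sides gives
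\begin{equation}\label{eq:three}
D_h(u,x)=D_h(u,a)+D_h(a,x)-\ip{\nabla h(x)-\nabla h(a)}{u-a}.
\end{equation}
We use the next lemma without further mention.

\begin{lem}[see {\cite[Section 2.1]{nesterov}}]
If $h$ is convex and $L$-smooth, then $\frac1{2L}\|\nabla h(u)-\nabla h(x)\|^2\le D_h(u,x)\le\frac L2\|u-x\|^2$. If $h$ is also $\mu$-strongly convex, then $D_h(u,x)\ge\frac\mu2\|u-x\|^2$, the map $\nabla h$ is a bijection with $\|\nabla h(u)-\nabla h(x)\|\ge\mu\|u-x\|$, and $x\mapsto x-\nabla h(x)/L$ is $(1-\mu/L)$-Lipschitz.
\end{lem}

\begin{lem}[Chernoff]\label{lem:bin}
If $X$ is binomial and $0<\eta<1$, then $\Prob(X<(1-\eta)\E X)\le e^{-\eta^2\E X/2}$.
\end{lem}

\begin{lem}[Theorem 2.1 in \cite{katyusha}]\label{lem:kat}
Let $P$ be an average of $b$ convex $L$-smooth functions plus $\frac\lambda2\|\cdot-y\|^2$, and let $0<\eta\le\frac12$. Started at $y$, Katyusha returns $x$ with $\E P(x)-\min P\le\eta\,(P(y)-\min P)$ after $\Ocal((b+\sqrt{bL/\lambda})\log(1/\eta))$ gradient evaluations.
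\end{lem}

In Algorithm~\ref{alg:sweep} the subproblem is $3L$-smooth and $\lambda_k$-strongly convex, so $\eta=\lambda_k/(24L)$ is enough. Step $k$ therefore costs
\begin{equation}\label{eq:cost}
\Ocal\big(K(b_k+\sqrt{b_kL/\lambda_k})\big)\quad\text{gradient evaluations.}
\end{equation}

\subsection{A Special Property of Dominated Samples}

Fix a regular family and a point $a$, and define the conjugate
\begin{equation}\label{eq:omega}
\omega(p)=\sup_u\big\{\ip{p}{u-a}-D_G(u,a)\big\}.
\end{equation}
It is convex and nonnegative with $\omega(0)=0$, so $\omega(tp)\le t\,\omega(p)$ for $t\in[0,1]$. The tangent plane of $D_G(\cdot,a)$ with slope $p$ is $\ip{p}{\cdot-a}-\omega(p)$. The next theorem says that this plane also lies below the sampled function, after a slight rescaling and an exponentially small tilt.

\begin{thm}\label{thm:chernoff}
Let $g$ be $(L,\mu,\tau)$-regular, and let $\hat G$ be the average of $b$ independent samples. Fix $a,p\in\R^d$ and $\delta\in(0,1]$. There is a random vector $r$ such that
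\begin{equation}\label{eq:chernoff}
(1+\delta)D_{\hat G}(u,a)\ \ge\ \ip{p-r}{u-a}-\omega(p)\qquad\text{for all }u\in\R^d
\end{equation}
and $\E\|r\|^2\le2L\,\omega(p)\,e^{-\delta^2b/(8\tau)}$.
\end{thm}

\begin{proof}
Choose $z$ with $\nabla G(z)-\nabla G(a)=p$. By \eqref{eq:three},
\begin{equation}\label{eq:tangent}
D_G(u,a)-D_G(u,z)=\ip{p}{u-a}-D_G(a,z),\qquad\text{and hence}\qquad\omega(p)=D_G(a,z).
\end{equation}
Let $h_t=g(\cdot;\xi_t)/\tau$ for $t=1,\dots,b$. Both $h_t$ and $G-h_t$ are convex. Let $M=\lceil b/((1+\delta)\tau)\rceil$.

We define points $x_t^k$ for $0\le t\le b$ and $0\le k\le M$. Put $x^0_t=a$ for all $t$, and $x_0^k=z$ for $k\ge1$. For $t,k\ge1$, let $x_t^k$ minimize
\[
Q(u)=D_{G-h_t}(u,x^k_{t-1})+D_{h_t}(u,x^{k-1}_{t-1}).
\]
Since $Q-G$ is affine, the minimizer is unique. It is determined by the SARAH-type recursion
\[
\nabla G(x_t^k)=\nabla h_t(x_{t-1}^{k-1})-\nabla h_t(x_{t-1}^k)+\nabla G(x_{t-1}^k).
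\]
Moreover $Q(u)=Q(x_t^k)+D_G(u,x_t^k)$ and $Q\ge0$. Thus, for all $u$,
\begin{equation}\label{eq:layer}
D_G(u,x_t^k)\le D_G(u,x^k_{t-1})-D_{h_t}(u,x^k_{t-1})+D_{h_t}(u,x^{k-1}_{t-1}).
\end{equation}
We use this inequality in two ways.

First, sum it over $k=1,\dots,M$. The terms with $h_t$ telescope to $D_{h_t}(u,a)-D_{h_t}(u,x^M_{t-1})\le D_{h_t}(u,a)$. Summing over $t$ and dividing by $M$ gives
\[
\frac1M\sum_{k=1}^MD_G(u,x_b^k)\le D_G(u,z)+\frac{b}{\tau M}D_{\hat G}(u,a)\le D_G(u,z)+(1+\delta)D_{\hat G}(u,a).
\]
Let $r=\frac1M\sum_{k=1}^M(\nabla G(x_b^k)-\nabla G(a))$. By \eqref{eq:three}, the left side is at least $D_G(u,a)-\ip{r}{u-a}$. Together with \eqref{eq:tangent}, this proves \eqref{eq:chernoff}.

Second, put $u=a$ in \eqref{eq:layer} and take expectations. The points $x_{t-1}^k$ are independent of $\xi_t$, and $\E h_t=G/\tau$. So $e_t^k=\E D_G(a,x_t^k)$ satisfies
\[
e_t^k\le\Big(1-\frac1\tau\Big)e_{t-1}^k+\frac1\tau\,e_{t-1}^{k-1},\qquad e_t^0=0,\qquad e_0^k=\omega(p)\quad(k\ge1).
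\]
Let $X_t$ be binomial with parameters $t$ and $1/\tau$. The numbers $\omega(p)\Prob(X_t<k)$ satisfy the same relations with equality, so $e_t^k\le\omega(p)\Prob(X_t<k)$ by induction. Therefore
\[
\E\|r\|^2\le\frac{2L}{M}\sum_{k=1}^Me_b^k\le2L\,\omega(p)\,\Prob\Big(X_b<\frac{b}{(1+\delta)\tau}\Big).
\]
Lemma~\ref{lem:bin} with $\eta=\delta/(1+\delta)\ge\delta/2$ completes the proof.
\end{proof}

The points $x_t^k$ appear only in the analysis. The construction is measurable in $p$, so the theorem can be applied conditionally when $p$ is random and independent of the batch. The noiseless case follows at once.

\begin{cor}\label{cor:interp}
Let Assumptions \ref{a:smooth}--\ref{a:dom} hold with $\sigma_*=0$, and let $F(w_0)-F(w_*)\le\Delta$. Let $\hat F$ be the average of $b$ samples, and let $\hat w$ be its minimizer nearest to $w_0$. Then $\E F(\hat w)-F(w_*)\le\kappa^2e^{-b/(8\tau)}\Delta$.
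\end{cor}

\begin{proof}
Let $x=\hat w-w_*$ and $R=\|w_0-w_*\|$. Almost surely $w_*$ minimizes $\hat F$. Hence $D_{\hat F}(\hat w,w_*)=0$, and the projection property gives $\|x\|^2\le\ip{w_0-w_*}{x}$. Apply Theorem~\ref{thm:chernoff} with $a=w_*$, $\delta=1$ and $p=t(w_0-w_*)$, where $t>0$. Then $\omega(p)\le t^2R^2/(2\mu)$, and \eqref{eq:chernoff} at $u=\hat w$ gives $t\|x\|^2\le\ip rx+\omega(p)$. By Young's inequality, $\|x\|^2\le\|r\|^2/t^2+tR^2/\mu$. Taking expectations and letting $t\to0$ yields $\E\|x\|^2\le\kappa R^2e^{-b/(8\tau)}$. Finally, $F(\hat w)-F(w_*)\le\frac L2\|x\|^2$ and $R^2\le2\Delta/\mu$.
\end{proof}

\subsection{One-loop (SWEEP) Results}

In the next two lemmas, $g$ is $(L,\mu,\tau)$-regular and $w_G$ minimizes $G$. The point $a$ is a fixed reference point that the algorithm need not know, and $v=\nabla G(a)$. Let $\sigma^2$ be the second moment of $\nabla g(a;\xi)-v$, assumed finite, and let $\bar\zeta_j$ be an average of $j$ independent copies of this vector. With $\omega$ as in \eqref{eq:omega} and $c=3+1/\delta$, define
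\[
W_k=\E\,\omega(-c\,\bar\zeta_{b_k/2}),\qquad \nu_k=\min\Big\{\frac{\sigma^2}{\lambda_kb_k},\ \delta W_k\Big\}.
\]
We first compare a sampled proximal point with the exact one.

\begin{lem}\label{lem:step}
In step $k$ of Algorithm~\ref{alg:sweep}, let $z$ minimize $G+\frac{\lambda_k}2\|\cdot-y_k\|^2$. Conditionally on $y_k$,
\[
\frac{\lambda_k}2\E\|\hat z-z\|^2\le5\delta D_G(z,a)+\frac{18\delta^2\|v\|^2}{\lambda_k}+2\nu_k .
\]
\end{lem}

\begin{proof}
Drop the index $k$. Write $D=D_G(z,a)$, $\hat D(u)=D_{\hat G}(u,a)$ and $\zeta=\nabla\hat G(a)-v$. By \eqref{eq:par},
\begin{equation}\label{eq:small}
e^{-\delta^2b/(16\tau)}\le\frac{\delta\lambda_0}{4L},\qquad \lambda_0\|z-a\|^2\le\frac\mu2\|z-a\|^2\le D .
\end{equation}
Suppose that a random vector $e$ and a random function $\Xi\ge0$ satisfy, up to a term not depending on $u$,
\begin{equation}\label{eq:split}
(1+3\delta)\hat G(u)=(1+\delta)\hat D(u)+\ip{v+e}{u-a}+\Xi(u).
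\end{equation}
Let $P(u)$ be the right side plus $\frac\lambda2\|u-y\|^2$. It is $\lambda$-strongly convex, with minimizer $\hat z$. Put $p=\nabla G(z)-v$ and
\[
P_0(u)=\ip{\nabla G(z)}{u-a}-\omega(p)+\tfrac\lambda2\|u-y\|^2 .
\]
Optimality of $z$ gives $P_0(u)=P_0(z)+\frac\lambda2\|u-z\|^2$. By \eqref{eq:tangent}, $\ip p{z-a}-\omega(p)=D$. This identity and Theorem~\ref{thm:chernoff} give
\begin{align*}
P(z)&=P_0(z)+(1+\delta)\hat D(z)-D+\Xi(z)+\ip e{z-a},\\
P(\hat z)&\ge P_0(z)+\tfrac\lambda2\|\hat z-z\|^2+\ip{e-r}{\hat z-a}.
\end{align*}
Since $P(z)-P(\hat z)\ge\frac\lambda2\|\hat z-z\|^2$, we obtain
\[
\lambda\|\hat z-z\|^2\le(1+\delta)\hat D(z)-D+\Xi(z)+\ip r{z-a}+\ip{r-e}{\hat z-z}.
\]
The last term is at most $\frac\lambda2\|\hat z-z\|^2+(\|r\|^2+\|e\|^2)/\lambda$. As $\omega(p)=D_G(a,z)\le\frac L2\|z-a\|^2$, \eqref{eq:small} gives $\E\|r\|^2\le\delta^2\lambda_0^2\|z-a\|^2/16$. Hence $\E\ip r{z-a}+\E\|r\|^2/\lambda\le\delta D$. Using $\E\hat D(z)=D$, we conclude that
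\begin{equation}\label{eq:generic}
\tfrac\lambda2\E\|\hat z-z\|^2\le2\delta D+\E\,\Xi(z)+\E\|e\|^2/\lambda .
\end{equation}
We now make two choices in \eqref{eq:split}.

The first is $\Xi=2\delta\hat D$ and $e=3\delta v+(1+3\delta)\zeta$. The right side of \eqref{eq:generic} is then at most $4\delta D+9\delta^2\|v\|^2/\lambda+2\sigma^2/(\lambda b)$.

The second lets the curvature of each half of the batch absorb the noise of the other half. Call the halves $A$ and $B$, so that $\hat D=\frac12(\hat D_A+\hat D_B)$ and $\zeta=\frac12(\zeta_A+\zeta_B)$. Condition on $A$, and apply Theorem~\ref{thm:chernoff} to $B$ with slope $-c\zeta_A$ and with $1$ in place of $\delta$. Do the same with the halves exchanged, and average the two inequalities. This gives a vector $r'$ such that, for all $u$,
\[
\Xi(u):=\delta\Big[2\hat D(u)+\ip{c\zeta+r'}{u-a}+\tfrac12\omega(-c\zeta_A)+\tfrac12\omega(-c\zeta_B)\Big]\ge0,
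\]
and $\E\|r'\|^2\le2Le^{-b/(16\tau)}W\le\lambda_0W$. Since $\delta c=1+3\delta$, \eqref{eq:split} holds with $e=3\delta v-\delta r'$. We have
\[
\E\ip{r'}{z-a}\le\frac{\E\|r'\|^2}{2\mu}+\frac\mu2\|z-a\|^2\le\frac W2+D .
\]
Thus $\E\,\Xi(z)\le3\delta D+\frac32\delta W$. Also $\E\|e\|^2\le18\delta^2\|v\|^2+2\delta^2\lambda_0W$. The right side of \eqref{eq:generic} is then at most $5\delta D+18\delta^2\|v\|^2/\lambda+2\delta W$. The better of the two choices proves the lemma.
\end{proof}

The next lemma adds up these errors over the $K$ scales.

\begin{lem}\label{lem:sweep}
The output of Algorithm~\ref{alg:sweep} satisfies
\[
\E G(y_K)-G(w_G)\le2\rho\mu\|y_0-w_G\|^2+\frac{2\rho\|v\|^2}{\mu}+40\sum_{k=0}^{K-1}\nu_k .
\]
\end{lem}

\begin{proof}
Subtract a constant so that $G(w_G)=0$. Let $\mathcal E_k=\min_u\{G(u)+\frac{\lambda_k}2\|u-y_k\|^2\}$. Condition on $y_k$, and let $z$ attain this minimum. The solver's guarantee gives
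\[
\E\|y_{k+1}-z\|^2\le2\E\|\hat z-z\|^2+\tfrac14\E\|y_k-\hat z\|^2\le\tfrac52\E\|\hat z-z\|^2+\tfrac12\|y_k-z\|^2 .
\]
Taking $u=z$ in $\mathcal E_{k+1}$ and using $\lambda_{k+1}=2\lambda_k$, we get $\E\mathcal E_{k+1}\le\mathcal E_k+\frac52\lambda_k\E\|\hat z-z\|^2$. Next, $G(a)\ge0$ and $\|a-w_G\|\le\|v\|/\mu$, so
\[
D_G(z,a)\le G(z)+\|v\|\,\|z-w_G\|+\frac{\|v\|^2}{\mu}\le2G(z)+\frac{3\|v\|^2}{2\mu}\le2\mathcal E_k+\frac{3\|v\|^2}{2\mu}.
\]
Lemma~\ref{lem:step} now yields
\[
\E\mathcal E_{k+1}\le(1+50\delta)\,\mathcal E_k+\Big(\frac{37.5\,\delta}{\mu}+\frac{90\delta^2}{\lambda_k}\Big)\|v\|^2+10\nu_k .
\]
By \eqref{eq:par}, $(1+50\delta)^K\le2$, and the coefficients of $\|v\|^2$ sum to at most $\rho/(2\mu)$. Also $\mathcal E_0\le\frac{\rho\mu}2\|y_0-w_G\|^2$. So $2\E\mathcal E_K$ is at most the claimed bound. Finally, for every $u$,
\[
G(y_K)\le G(u)+\tfrac1{2L}\|\nabla G(u)\|^2+L\|y_K-u\|^2\le2G(u)+L\|y_K-u\|^2 .
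\]
Since $\lambda_K\ge L$, this gives $G(y_K)\le2\mathcal E_K$.
\end{proof}

We return to \eqref{eq:exp}. From now on $\bar\zeta_j$ is an average of $j$ independent copies of $\nabla f(w_*;\xi)$. For $\beta\ge0$ let
\[
\omega_\beta(p)=\sup_u\Big\{\ip p{u-w_*}-[F(u)-F(w_*)]-\tfrac\beta2\|u-w_*\|^2\Big\},\qquad \mathcal R(N)=\E\,\omega_0(-\bar\zeta_N).
\]
Thus $\mathcal R(N)$ is the expected amount by which $w_*$ fails to be optimal once $F$ is tilted by the average of $N$ noise vectors. For a quadratic with Hessian $H\succ0$ it equals $\tr(H^{-1}\Sigma)/(2N)$. The following theorem does not need strong convexity.

\begin{thm}\label{thm:one}
Let Assumptions \ref{a:smooth} and \ref{a:noise} hold, let $\|w_0-w_*\|\le R$, and let $\beta>0$. Suppose that Assumption~\ref{a:dom} holds, or only that every $\tau(F+\frac\beta2\|\cdot\|^2)-f(\cdot;\xi)$ is convex for some $\tau\ge1$. Run Algorithm~\ref{alg:sweep} on $g=f+\frac\beta2\|\cdot-w_0\|^2$ from $w_0$, with constants $(L+\beta,\beta,\tau+1)$ and $\rho=\frac12$, so that $K=\lceil\log_2(2+2L/\beta)\rceil$. Use a constant even batch size $b\ge b_{\min}=\Ocal(\tau K^3)$. Then $Kb$ samples are drawn, and
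\[
\E F(y_K)-F(w_*)\le3\beta R^2+\E\,\omega_\beta\big(-203K\,\bar\zeta_{b/2}\big).
\]
\end{thm}

\begin{proof}
The family is regular, because $(\tau+1)G-g=(\tau G-f)+F$ is convex. Take $a=w_*$. Then $\omega=\omega_\beta$, $\|v\|\le\beta R$ and $c=3+200K\le203K$. From $G(w_G)\le G(w_*)$ we get $\|w_0-w_G\|\le R$. Since $40K\delta\le1$, Lemma~\ref{lem:sweep} gives
\[
\E G(y_K)-G(w_G)\le2\beta R^2+\E\,\omega_\beta(-203K\bar\zeta_{b/2}).
\]
To finish, note that $F\le G$ and $G(w_G)\le F(w_*)+\frac\beta2R^2$.
\end{proof}

\begin{cor}\label{cor:one}
In Theorem~\ref{thm:one}, take $\beta=\epsilon/(3R^2)$, so that $K=\Ocal(\log(2+LR^2/\epsilon))$.
\begin{enumerate}
\item[(a)] Suppose that $F(u)-F(w_*)\ge\frac12(u-w_*)^TH(u-w_*)$ for all $u$, where $H\succeq0$. With $N=Kb$ samples, the expected gap is at most $\epsilon+\Ocal\big(K^3\tr((H+\beta I)^{-1}\Sigma)/N\big)$.
\item[(b)] Suppose that $\nabla f(w_*;\xi)$ is Gaussian. For every $N\ge1$, a total of $\Ocal(\tau K^4+NK^3)$ samples gives an expected gap of at most $\epsilon+\mathcal R(N)$.
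\end{enumerate}
\end{cor}

\begin{proof}
For (a), use $\omega_\beta(p)\le\frac12p^T(H+\beta I)^{-1}p$. For (b), take $b=\max\{b_{\min},2(203K)^2N\}$. Then $203K\bar\zeta_{b/2}$ has the law of $t\bar\zeta_N$ for some $t\le1$, and $\omega_\beta(-t\bar\zeta_N)\le\omega_0(-\bar\zeta_N)$.
\end{proof}

The algorithm uses no knowledge of $H$, $\Sigma$ or $\omega_\beta$.

\subsection{Multiple-loop Results}

\subsubsection{Expectation Problems}

When $\mu$ and $\sigma_*$ are known, restarts remove the logarithms from the noise term.

\begin{thm}\label{thm:multi}
Under Assumptions \ref{a:smooth}--\ref{a:dom}, Algorithm~\ref{alg:multi} satisfies $\E F(\tilde w_s)-F(w_*)\le2^{-s}\Delta$. For $\epsilon\le\Delta/2$, it reaches expected gap $\epsilon$ with
\[
N=\Ocal\Big(\tau\ell^4\log\frac\Delta\epsilon+\frac{\sigma_*^2}{\mu\epsilon}\Big)
\]
samples. The number of gradient evaluations is $N+\sqrt{N\kappa}$, up to factors polynomial in $\ell$ and $\log(\Delta/\epsilon)$.
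\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:sweep} with $a=w_*$, so that $v=0$. Since $\rho=\frac1{16}$, the first term is at most $\frac14(F(\tilde w_{s-1})-F(w_*))$. The noise term is at most
\[
40\sum_k\frac{\sigma_*^2}{\lambda_kb_k}\le\frac{640\,\sigma_*^2}{\mu B_s}\sum_{k\ge0}2^{-k/2}\le\frac{2200\,\sigma_*^2}{\mu B_s}=2^{-s-1}\Delta ,
\]
and it vanishes if $\sigma_*=0$. The rate follows by induction. Loop $s$ draws $\Ocal(Kb_{\min}+B_s)$ samples, where $K=\Ocal(\ell)$. Summing over $s\le\lceil\log_2(\Delta/\epsilon)\rceil$ gives $N$. The gradient count follows from \eqref{eq:cost}.
\end{proof}

\subsubsection{Finite-Sum Problems}

\begin{thm}\label{thm:fs}
Let \eqref{eq:fs} satisfy Assumptions \ref{a:smooth}, \ref{a:sc} and \ref{a:dom}, and let $\tilde w_s=\mathrm{HALVE}(F,\mu,\tilde w_{s-1})$. Then
\[
\E\|\nabla F(\tilde w_s)\|^2\le2^{-s}\|\nabla F(\tilde w_0)\|^2 .
\]
Each outer iteration computes $\Ocal(q\ell)$ full gradients, draws $\Ocal(q^3\ell^5\tau)$ random components, and evaluates $\Ocal(q^3\ell^6\sqrt{\tau\kappa})$ gradients of those components.
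\end{thm}

\begin{proof}
We show that every call returns a point $x$ with $\E\|\nabla G(x)\|^2\le\frac12\|v\|^2$. The proof is by induction, starting from the deepest calls.

If $\mu_G\ge L$, then $G$ is $2\mu_G$-smooth. The gradient step is then a $\frac12$-Lipschitz map, so it at least halves the gradient norm.

Otherwise each $g_i$ is $2L$-smooth. Also $\tau G-g_i$ equals $\tau F-f_i$ plus $\tau-1$ times a convex quadratic. So the family passed to SWEEP is regular. Its mean is $G$, and all its members have gradient $v$ at $a$, so $\nu_k=0$. Let $\Gamma=G(y)-G(w_G)$. Since $\|a-w_G\|\le\|v\|/\mu_G$, Lemma~\ref{lem:sweep} gives
\[
\E\Gamma\le4\rho\|v\|^2/\mu_G .
\]
Now condition on $y$. Let $\beta=q\mu_G$, and let $w'$ minimize $G'$. We have $\|\nabla G'(y)\|^2=\|\nabla G(y)\|^2\le4L\Gamma$. After the $m$ recursive calls,
\[
\E\|\nabla G'(x)\|^2\le2^{-m}\cdot4L\Gamma\le\beta\Gamma .
\]
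From $G'(w')\le G'(y)$ we get $\frac\beta2\|w'-y\|^2\le\Gamma$. Strong convexity gives $\beta\|x-w'\|\le\|\nabla G'(x)\|$. As $\nabla G(x)=\nabla G'(x)-\beta(x-y)$, it follows that
\[
\|\nabla G(x)\|\le2\|\nabla G'(x)\|+\sqrt{2\beta\Gamma}.
\]
Squaring and taking all expectations gives $\E\|\nabla G(x)\|^2\le12\beta\,\E\Gamma\le48q\rho\|v\|^2=\frac12\|v\|^2$.

It remains to count the work. The recursion has depth at most $J=\lceil\ln\kappa/\ln q\rceil$. By \eqref{eq:mq}, the number of calls is at most $2m^J\le2mq$. Each call computes one full gradient and runs at most one sweep, with $K=\Ocal(\ell)$ and $b_{\min}=\Ocal(\tau q^2\ell^3)$. By \eqref{eq:cost} and $\tau\le\kappa$, that sweep costs $\Ocal(\ell^2b_{\min}+\ell\sqrt{b_{\min}q\kappa})=\Ocal(q^2\ell^5\sqrt{\tau\kappa})$ gradients.
\end{proof}

\begin{cor}
In Theorem~\ref{thm:fs}, let $\epsilon\le\frac12\|\nabla F(\tilde w_0)\|^2$. The total number of component gradients needed for $\E\|\nabla F(\tilde w_s)\|^2\le\epsilon$ is
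\[
\Ocal\Big(q^3\ell^6\,(n+\sqrt{\tau\kappa})\log\frac{\|\nabla F(\tilde w_0)\|^2}{\epsilon}\Big),\qquad\text{where }q^3\ell^6=\kappa^{o(1)} .
\]
\end{cor}

This improves on $n+\sqrt{n\kappa}$ by a power of $\kappa$ whenever $n/\tau$ and $\kappa/n$ are both at least a fixed power of $\kappa$. Theorem~\ref{thm:fs} also bounds the communication of statistical preconditioning. A server that holds $\kappa^{o(1)}\tau\log(1/\epsilon)$ random components needs only $\kappa^{o(1)}\log(1/\epsilon)$ rounds of gradient aggregation, in any dimension.

\subsection{Lower Bounds}

The bounds below hold for randomized methods. In the first three, the method may evaluate the gradients of its $N$ samples without limit. We begin with a bound that holds around each individual objective and matches Corollary~\ref{cor:one}(b).

\begin{prop}\label{prop:local}
Let Assumptions \ref{a:smooth} and \ref{a:sc} hold. Suppose that $\nabla f(w_*;\xi)\sim\mathcal N(0,\Sigma)$ is independent of the function $D_{f(\cdot;\xi)}(\cdot,w_*)$. Draw $\theta\sim\mathcal N(0,\Sigma/N)$ and let $F_\theta=F+\ip\theta{\cdot-w_*}$. Any method that knows the law of $f$, and receives the gradient maps of $N$ samples of $f+\ip\theta{\cdot-w_*}$, has
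\[
\E[F_\theta(\hat w)-\min F_\theta]\ge\tfrac14\mathcal R(N).
\]
\end{prop}

\begin{proof}
The data consist of the vectors $\theta+\nabla f(w_*;\xi_i)$ and of functions independent of these vectors and of $\theta$. So the posterior mean of $\theta$ is $\bar\theta=(\theta+\bar\zeta_N)/2$, which has the law of $\theta/\sqrt2$. Since $F_\theta$ is affine in $\theta$,
\[
\E F_\theta(\hat w)=\E F_{\bar\theta}(\hat w)\ge F(w_*)-\E\,\omega_0(-\bar\theta)\ge F(w_*)-\mathcal R(N)/\sqrt2 .
\]
On the other hand, $\E\min F_\theta=F(w_*)-\mathcal R(N)$.
\end{proof}

For $F=\frac\mu2\|w\|^2$ this is the classical rate $\sigma_*^2/(\mu N)$. Next we show that the factor $\tau$ and a logarithm of $\kappa$ are needed even without noise.

\begin{prop}\label{prop:samples}
Let $\tau\ge2$, $\kappa\ge16\tau$ and $J=\lfloor\sqrt{\kappa/(16\tau)}\rfloor$. For any method using $N$ samples, there is a problem satisfying Assumptions \ref{a:smooth}--\ref{a:dom} with $L/\mu\le\kappa$, $\sigma_*=0$ and initial gap $\Delta$, on which
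\[
\E F(\hat w)-F(w_*)\ge\tfrac\Delta4\min\{1,\ J\,4^{-N/\tau}\}.
\]
In particular, if $\kappa\ge16\tau^2$ and $\epsilon\le\Delta/256$, expected gap $\epsilon$ requires $N=\Omega(\tau\log(\kappa\Delta/\epsilon))$.
\end{prop}

\begin{proof}
Draw uniform signs $s_1,\dots,s_J$ once. On $\R\times\R^J$, starting from $0$, let
\[
f(x,y;\xi)=\frac12(x-1)^2+\frac\tau2\sum_{j=1}^J\xi_j(y_j-s_jx)^2,
\]
where the $\xi_j$ are independent Bernoulli variables with mean $1/\tau$. Then \eqref{eq:dom} holds, $\sigma_*=0$, $\min F=0$ and $\Delta=\frac12$. The map $(x,y)\mapsto(x,y-sx)$ and its inverse have norm at most $2\sqrt J$. So we may take $L=4J\tau$ and $\mu=1/(4J)$.

If $\xi_j=0$ in every sample, then $s_j$ is still uniform given the data. The conditional expectation of $F(\hat w)$ is then at least $\min_x\{\frac12(x-1)^2+\frac12x^2\}=\Delta/2$. Each $j$ is missed independently with probability $(1-1/\tau)^N\ge4^{-N/\tau}$. So some $j$ is missed with probability at least $\frac12\min\{1,J4^{-N/\tau}\}$. This proves the bound on average over the signs, and hence for some choice of them. For the last claim, $\kappa\ge16\tau^2$ implies $J\ge\kappa^{1/4}/4$.
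\end{proof}

The next result explains why we use the objective gap for \eqref{eq:exp}.

\begin{prop}\label{prop:grad}
Let $\kappa\ge4$ and $\sigma_*>0$. For any method using $N\ge1$ samples, there is a problem on $\R^2$ satisfying Assumptions \ref{a:smooth}--\ref{a:dom} with $\tau=2$ on which $\E\|\nabla F(\hat w)\|^2=\Omega(\kappa\sigma_*^2/N^3)$.
\end{prop}

\begin{proof}
Let $\alpha=2/\sqrt\kappa$, $\pi=1/(4N)$ and $t=\sigma_*/(4\alpha^2\sqrt N)$. For signs $s,s'$, let $w_*=(0,s't)$ and
\[
f(w;\xi)=\tfrac12(w-w_*)^TH_\xi(w-w_*)+\sigma_*Zw_2,\qquad
H_0=\begin{pmatrix}1&0\\0&\alpha^2\end{pmatrix},\quad H_s=\begin{pmatrix}1&s\alpha\\s\alpha&\alpha^2\end{pmatrix}.
\]
Here $Z$ is standard normal. Independently, $H_\xi=H_s$ with probability $\pi$, and $H_\xi=H_0$ otherwise. Since $0\preceq H_s\preceq2H_0$, the assumptions hold with $L=2$, $\mu=\alpha^2/2$ and $\tau=2$.

We have $\partial_1F(w)=w_1+s\pi\alpha(w_2-s't)$. So every $w$ has $|\partial_1F(w)|\ge\pi\alpha t$ for at least one of the four instances. Run the method on data generated with $t=0$ and $H_\xi=H_0$. For some instance, its output satisfies this inequality with probability at least $\frac14$. Under that instance, all $N$ Hessians equal $H_0$ with probability at least $\frac34$. Given this event, the data are within total variation $\frac18$ of the reference data, by Pinsker's inequality. Hence $\E\|\nabla F(\hat w)\|^2\ge\frac3{32}(\pi\alpha t)^2$.
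\end{proof}

Finally, Theorem~\ref{thm:fs} is optimal up to $\kappa^{o(1)}$, since $\Ocal(\ell)$ of its outer iterations reduce the objective gap tenfold. The proof combines the standard constructions of \cite{gn,ws}.

\begin{prop}\label{prop:fs}
Let $\tau$ be an integer dividing $n$, and let $\kappa\ge65\tau$. Suppose that a method reaches expected gap $\Delta/10$ on every problem \eqref{eq:fs}, in every dimension, that satisfies Assumptions \ref{a:smooth}, \ref{a:sc} and \ref{a:dom} and has initial gap at most $\Delta$. Then it makes $\Omega(n+\sqrt{\tau\kappa})$ first-order component queries in the worst case.
\end{prop}

\begin{proof}
Start from $0$. For the term $n$, take $f_i(w)=\frac12\|w\|^2-s_iw_i$ on $\R^n$, with random signs $s_i$. After $n/2$ queries, at least half of the initial gap remains in expectation.

For the other term, let $k=\lfloor\sqrt{\kappa/(65\tau)}\rfloor$ and $\gamma=k^{-3/2}/8$. For uniformly random orthonormal $v_1,\dots,v_k\in\R^{d'}$ and $t\le k$, define
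\begin{gather*}
\psi_t(x)=\max\Big\{2\|x\|-4,\ \max_{j\le t}\,(\ip{v_j}x-j\gamma)\Big\},\\
\phi_t(x)=\min_u\Big\{\psi_t(u)+\frac4\gamma\|u-x\|^2\Big\}+\frac{\|x\|^2}{2\sqrt k}.
\end{gather*}
Since $\psi_t$ is $2$-Lipschitz, the inner minimum is attained within distance $\gamma/4$ of $x$, and its value lies in $[\psi_t(x)-\gamma/4,\psi_t(x)]$. The function $\phi_k$ has condition number at most $65k^2$, and $\phi_k(0)\le0$. Evaluating at $-\sum_jv_j/\sqrt k$, and bounding the maximum over $j$ below by the average, gives
\[
-\tfrac3{4\sqrt k}\le\min\phi_k\le-\tfrac1{2\sqrt k}.
\]
If $\|x\|>6$ or $|\ip{v_k}x|\le\gamma/4$, then $\phi_k(x)\ge-\frac1{4\sqrt k}$. If $\|x\|>6$, or $|\ip{v_j}x|\le\gamma/4$ for all $j\ge t$, then $\psi_t=\psi_k$ within distance $\gamma/4$ of $x$. In that case $\phi_t$ and $\phi_k$ have the same value and gradient at $x$.

Place $\tau$ independent copies of $\phi_k$ on disjoint blocks of coordinates, and use each as $n/\tau$ of the components. Then \eqref{eq:dom} holds, $L/\mu\le65k^2\tau\le\kappa$, and the initial gap is at most $\Delta=\frac3{4\sqrt k}$. Suppose that the method makes fewer than $\tau k/2$ queries. Answer its $t$-th query to each block with $\phi_{\min\{t,k\}}$. For $t\le k$, that query depends on the block only through $v_1,\dots,v_{t-1}$. Given these, each later $v_j$ is uniform on a sphere of dimension at least $d'-k$. The same holds for $v_k$ and the output, in any block that received fewer than $k$ queries. So with probability tending to $1$ as $d'\to\infty$, all answers agree with those of $\phi_k$, and the output has gap at least $\frac1{4\sqrt k}$ in each such block. More than half of the blocks are of this kind, so the total gap is then at least $\Delta/6$.
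\end{proof}

\section{Conclusion}

For smooth convex losses with a strongly convex mean, the domination constant $\tau$ plays the role that the largest leverage score plays for least squares. When samples can be reused, it replaces $\kappa$ in the sample complexity of the objective gap, up to logarithms. It also replaces $n$ under the square root in the finite-sum complexity, up to $\kappa^{o(1)}$. Both results follow from Theorem~\ref{thm:chernoff}. We required domination on all of $\R^d$ and for every sample, and we did not optimize constants or powers of logarithms. We do not know whether a moment version of \eqref{eq:dom} suffices for these bounds, or whether the factor $\kappa^{o(1)}$ can be made polylogarithmic.

\end{document}
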